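# Limits of learning subsidies for component maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central agent who subsidizes the repair of a shared system can learn its subsidies from past systems of the same kind. Balcan, Pozzi and Sharma showed that $O(n^4H^2/\epsilon^2)$ sample games suffice for this, where $n$ is the number of agents, $H$ bounds costs and subsidies, and $\epsilon$ is the error in the social cost of the worst equilibrium. We determine how far this bound can be improved. For large $n$, $H\ge14$ and $H2^{-n}\le\epsilon\le cn$, with $c>0$ a constant, the optimal sample size is $\Theta(n^4H/\epsilon^2)$. For a subsidy common to all agents it is $\Theta(n^3\min\{H,n\}/\epsilon^2)$. The lower bounds hold for every learner and use only series-parallel systems of depth at most four.

We also study online learning with full information. If each repair cost has density bounded by a suitable constant, the optimal regret is $\Theta(n^2\sqrt{HT})$ for $n^2H\le T\le2^{n/25}$. For constant $H$ this exceeds the previously stated guarantee by a factor of about $\sqrt n$, so that guarantee needs more than bounded marginal densities. We prove that it holds for independent costs, and in that case we improve the guarantee for a common subsidy by a factor of about $\sqrt n$.

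## 1 Introduction

When the components of a system have different owners, each owner weighs the cost of a repair against only its own share of the benefit. A central agent can correct this with subsidies. However, a subsidy can also create a wasteful equilibrium, and optimal subsidies are hard to compute. Balcan, Pozzi and Sharma [BPS24] proposed to learn them from related games, and gave upper bounds on the sample complexity and the regret of doing so.

A sample here is an entire infrastructure project, so it matters whether $n^4$ samples are really needed. There are reasons to hope that they are not. The upper bound counts all $n2^{n-1}$ subsidy values at which some best response changes, and it allows arbitrary boolean systems. One might expect series-parallel systems, or noisy costs, to be much easier. We show that these two restrictions do not help, even together, if the noise may be correlated across agents. Independent noise does help.

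**Games studied.** We work with the component maintenance game of [LBBP21, BPS24]. Each agent decides whether to repair its component, and all agents suffer if the system fails. The central agent offers either one repair subsidy to everybody (a *uniform* scheme) or a separate subsidy to each agent (a *non-uniform* scheme). Its loss is the social cost of the worst pure Nash equilibrium, including the subsidy paid.

**Summary of contributions.** Table 1 lists our main rates.

| | Upper bound stated in [BPS24] | Optimal rate |
|---|---|---|
| Samples, uniform | $O(n^3H^2/\epsilon^2)$ | $\Theta(n^3\min\{H,n\}/\epsilon^2)$ |
| Samples, non-uniform | $O(n^4H^2/\epsilon^2)$ | $\Theta(n^4H/\epsilon^2)$ |
| Regret, uniform | $nH\cdot\tilde O(\sqrt{nT})$ | $\Theta(n^{3/2}\sqrt{\min\{H,n\}T})$ |
| Regret, non-uniform | $nH\cdot\tilde O(\sqrt{nT})$ | $\Theta(n^2\sqrt{HT})$ |

*Table 1: Rates for large $n$ and $H\ge14$. The sample rates assume constant confidence and $H2^{-n}\le\epsilon\le cn$. The regret rates assume marginal cost densities at most $2000$ and $n^2H\le T\le2^{n/25}$. The factor $nH$ is the range of the loss, which the regret bounds of [BPS24] suppress.*

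(a) The dependence on $n$ in the sample bounds of [BPS24] is optimal. For non-uniform schemes, exactly one factor of $H$ can be removed (Theorems 4.1 and 4.2).

(b) If only the marginal cost densities are bounded, the regret bound stated in [BPS24] for non-uniform schemes fails. One price shock common to all agents is enough to violate it (Theorem 4.4).

(c) If the costs carry independent noise of density at most $\kappa$, one factor of $n$ in the sample complexity and in the squared regret becomes a logarithm (Theorems 4.2 and 4.5). The resulting rates are tight when $\kappa$ lies between a fixed polynomial in the other parameters and $2^n$.

### 1.1 Related Work

**Component maintenance games.** The game is due to Lin et al. [LBBP21]. The closest work to ours is [BPS24], from which we take the learning problems and the count of critical subsidy values. It gives no statistical lower bounds, and we know of none in later work. Read-once systems operated by strategic agents also appear in combinatorial agency [BFN06]. One of our games uses a subsidy that removes an equilibrium without ever being paid, an idea from $k$-implementation [MT04].

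**Lower bounds in data-driven algorithm design.** Pseudo-dimension lower bounds are known for linkage clustering [BNVW17] and for general piecewise-structured classes [BDD+21, NN26]. Such bounds alone need not limit learning to a fixed accuracy. For bounded contracts, Dütting et al. [DFPS25] show that the pseudo-dimension grows with the number of actions while the sample complexity does not. We therefore bound the minimax risk directly, as [LNN26] do for Lagrangian multipliers, using standard testing inequalities [Tsy09]. It is classical that a rapidly oscillating function can hide many bits in one real parameter [Vap95]. Our task is to produce such oscillations from equilibria, and to prevent the learner from avoiding them.

**Smoothed online learning.** Regret bounds for smoothed piecewise constant or piecewise Lipschitz losses appear in [CK17, BDV18, BDP20], and [BPS24] builds on the last two. The lower bounds in this line of work use freely chosen loss functions, so they do not apply to equilibrium costs. Our upper bounds combine exponential weights [FS97] and standard chaining with structural facts about the game.

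## 2 Formal notation, setup and a motivating example

A game $G=(\phi,p,C)$ consists of a monotone function $\phi:\{0,1\}^n\to\{0,1\}$, priors $p\in[0,1]^n$ and repair costs $C\in[0,H]^n$, where $n\ge2$ and $H\ge1$. Agent $i$ repairs ($s_i=1$) or does nothing ($s_i=0$). A repaired component works. Any other component $i$ works with probability $p_i$, independently of the rest. Let $\Phi(s)$ be the probability that $\phi$ equals $1$ on the component states.

Agent $i$ pays $C_is_i+1-\Phi(s)$, so the social cost is
$$\mathrm{cost}(s)=\sum_iC_is_i+n(1-\Phi(s)).$$
The game is *series-parallel* if $\phi$ is an AND/OR formula in which each component occurs once.

A subsidy $\sigma_i$ lowers the repair cost of agent $i$ to the *net cost* $c_i=C_i-\sigma_i$. The *importance* of $i$ is $\Delta_i(s)=\Phi(1,s_{-i})-\Phi(0,s_{-i})\in[0,1-p_i]$. A joint action $s$ is a Nash equilibrium (NE) exactly when
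$$c_i\le\Delta_i(s)\ \text{ whenever } s_i=1,\qquad c_i\ge\Delta_i(s)\ \text{ whenever } s_i=0.\tag{1}$$
An NE exists, since any minimizer of $\sum_ic_is_i-\Phi(s)$ is one.

**Definition 1 (Schemes and loss).** A non-uniform scheme is a vector $\sigma\in[0,H]^n$. A uniform scheme has all coordinates equal. The loss $L_G(\sigma)$ is the largest value of $\mathrm{cost}(s)$ over the NEs under $\sigma$. We write
$$(r,H_*)=(1,\min\{H,n\})\ \text{ for uniform schemes},\qquad (r,H_*)=(n,H)\ \text{ for non-uniform schemes}.$$

This is the loss $L_{\rm prior}$ of [BPS24], and $r$ is the number of parameters.

**Definition 2 (Learning and regret).** Fix one of the two classes of schemes. The *excess* of $\sigma$ under a distribution $\mathcal D$ over games is $\mathbb E_{\mathcal D}L_G(\sigma)-\inf_{\sigma'}\mathbb E_{\mathcal D}L_G(\sigma')$. An *$(\epsilon,\delta)$-learner* receives independent games from an unknown $\mathcal D$ and returns, with probability at least $1-\delta$, a scheme of excess at most $\epsilon$.

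In the online problem, the games $G_1,\dots,G_T$ are independent, with distributions chosen in advance. The algorithm picks $\sigma_t$ and then sees $G_t$. Its regret is $\mathbb E[\sum_tL_{G_t}(\sigma_t)-\min_\sigma\sum_tL_{G_t}(\sigma)]$.

**Definition 3 (Smoothness).** Let $\kappa\ge1$. A distribution is *$\kappa$-smooth* if each $C_i$ has density at most $\kappa$ given $(\phi,p)$. It is *strongly $\kappa$-smooth* if each $C_i$ has density at most $\kappa$ given $(\phi,p,C_{-i})$.

Smooth distributions satisfy Assumption 1 of [BPS24], which bounds the density of each cost. Strong smoothness holds if the costs are also independent given $(\phi,p)$. It also holds if each cost of an arbitrary random game receives independent noise of density at most $\kappa$.

Throughout, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

**Example 1 (An equilibrium that exists in a narrow window).** Let $\phi=f\wedge(v\vee(u\wedge q))$ with $p_f=R$, $p_q=\frac12$ and $p_u=p_v=0$. Suppose $f$ and $q$ are too expensive to repair. When only $u$ repairs, both $u$ and $v$ have importance $R/2$. This state is therefore an NE exactly when $c_u\le R/2\le c_v$.

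Below we replace $f$ by $k$ small subsystems with two stable states each, so that $R$ takes $2^k$ values. As the subsidies of $u$ and $v$ rise together, the equilibrium then appears and disappears exponentially many times.

## 3 Statistical hardness of subsidy design

All our lower bounds come from one family of distributions. Its members are hard to tell apart, but they require different subsidies.

**Theorem 3.1.** *There are constants $c_0\in(0,1)$, $C_0$ and $n_0$ with the following property. Let $n\ge n_0$, $H\ge14$ and $0<\gamma\le\frac12$. Fix either class of schemes and one of these settings:*

- *(a) arbitrary distributions, with $d=rn$;*
- *(b) $2000$-smooth distributions, with $d=rn$, provided $\gamma\ge2^{-n/40}$;*
- *(c) strongly $\kappa$-smooth distributions, with $d=r\min\{n,\ln\kappa\}$, provided $\kappa\ge C_0(nH_*/\gamma^2)^2$.*

*In that setting there is a finite family of at least $\max\{16,e^{c_0d}\}$ distributions over series-parallel games of depth at most four such that:*

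- *(i) the Kullback–Leibler divergence between any two of them is at most $\gamma^2/H_*$;*
- *(ii) no scheme has excess at most $c_0n\gamma$ under two of them.*

The key idea is to mix two kinds of games. *Fence games* are frequent and force the subsidy close to a base vector $\sigma^0$. *Probe games* occur with probability $\Theta(1/H_*)$, and near $\sigma^0$ their loss oscillates rapidly with amplitude $\Theta(nH_*)$.

We first fix notation for both kinds. The construction has an integer parameter $k$ and real parameters $\eta,\rho$, which satisfy
$$3\le k\le n/20,\qquad 1/\Lambda\le\eta\le\rho\le10^{-3},\qquad\text{where }\Lambda=2^k/(40\rho).$$
Let $m=\lfloor n/5\rfloor\ge n/6$. Fix disjoint groups of agents: a set $W=\{w_1,\dots,w_m\}$, backups $w'_1,\dots,w'_m$, and $m$ *probe pairs*. At least $3k+2$ agents remain.

The base vector $\sigma^0$ equals $h$ on $W$ and $h_0$ elsewhere, where
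$$h=h_0=\min\{H-2,n/4\}\ \text{ (uniform case)},\qquad h=H-2,\ h_0=0\ \text{ (non-uniform case)}.$$
Thus $h\ge12$ and $H_*/4\le h\le H_*$. The *offsets* of a scheme $\sigma$ are $x_i=\sigma_i-\sigma^0_i$. A scheme is *planted* if all its offsets lie in $[0,\eta]$ and the two agents of each probe pair have equal offsets.

We specify each game by a formula, priors and *nominal costs* $\beta_i\in(0,1-\rho]$. A common shock $\xi$ is drawn uniformly from $[0,\rho]$, independently of these, and
$$C_i=\sigma^0_i+\beta_i+\xi\le h+1,\qquad\text{so that}\qquad c_i=\beta_i+\xi-x_i.$$
Agents not named in a formula are *idle*. They are attached in series with prior $1$ and, unless stated otherwise, nominal cost $\frac14$. An idle agent has importance $0$ and does not affect the incentives of others.

The *violation* $V(\sigma)\in[0,1]$ is $1$ if some offset exceeds $3\rho$. Otherwise it is defined as follows.

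- For a uniform scheme with offset $x$, it is $\min\{1,\max\{0,-x\}/\rho\}$.
- For a non-uniform scheme, it is the fraction of $w\in W$ with $x_w<-\frac1{16}$.

In the non-uniform case, offsets outside $W$ are nonnegative. Hence in both cases $V=V(\sigma)<1$ implies
$$x_i\le3\rho\ \text{ for all } i,\qquad x_i\ge-\rho V\ \text{ for } i\notin W,\qquad |\{w\in W:x_w<-\tfrac1{16}\}|\le mV.\tag{2}$$

### 3.1 Confining the subsidy

One badly chosen coordinate can disable all the probe games. The fence must therefore charge $\Omega(n)$ for even a single offset that is too large. It must also reward large subsidies to $W$ while paying little under planted schemes.

**Lemma 3.2.** *There are a constant $c_1>0$ and a distribution $\mathcal F$ over games such that every scheme $\sigma$ and every planted scheme $\tau$ satisfy*
$$\mathbb E_{\mathcal F}[L_G(\sigma)-L_G(\tau)]\ge c_1nV(\sigma).$$

*Proof.* In each case $\mathcal F$ is an equal mixture of the tests below. We check that in every test the unique NE under $\tau$ is almost surely a social optimum. Then $L_G(\sigma)-L_G(\tau)\ge0$ almost surely, and it suffices to find one test with expected difference $\Omega(nV(\sigma))$.

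**Uniform schemes.** In the first test all agents are idle, with nominal cost $2\rho$. Under $\tau$ nobody repairs and the loss is $0$. If $x>3\rho$, everybody repairs and the loss is at least $nh$.

In the second test the formula is a single component, with prior $0$ and nominal cost $1-\rho$. Under $\tau$ it is almost surely repaired. This costs at most $n/4+1$ and is optimal. If $x<0$, its net cost exceeds $1$ with probability $\min\{1,-x/\rho\}$, and the loss is then at least $n$.

**Non-uniform schemes.** Fix $m$ disjoint *teams* $(q,v,g)$ of agents outside $W$. Call a team *sound* if its three offsets are at most $\frac1{40}$.

*Test 1.* All agents are idle, with nominal cost $\frac1{50}$. The loss under $\tau$ is $0$. An agent with offset above $\frac1{40}$ has negative net cost and repairs. If at least $m/4$ teams are unsound, the loss is at least $m/200$ and we are done. So assume that more than $3m/4$ teams are sound.

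*Test 2.* Pick a random team, and let $U$ be the set of all agents other than its $q$ and $v$. Take
$$\phi=v\vee\Big(q\wedge\bigvee_{i\in U}i\Big).$$
The prior of $q$ is $\frac12$ and all other priors are $0$. Set $\beta_q=\beta_v=\frac34$, and $\beta_i=\frac12+2\rho$ for $i\in U$.

Under $\tau$, agent $q$ never repairs, since $\Delta_q\le\frac12$. The agents in $U$ then have importance at most $\frac12$ and do nothing, so $v$ repairs. This costs at most $1$. It is optimal, because a state in which neither $v$ nor $q$ repairs has $\Phi\le\frac12$.

Now suppose $x_i>3\rho$ for some $i$. With probability at least $\frac34-\frac1m$ the team is sound and does not contain $i$, and then $c_i<\frac12$. Let exactly the agents of $U$ with negative net cost repair, or only $i$ if there are none. The other agents of $U$ have importance $0$, and $q,v$ have importance $\frac12<\frac34-\frac1{40}$. By (1) this is an NE, and it costs at least $n/2$.

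*Test 3.* Pick a random team and, independently, a random $w\in W$. Take $\phi=g\wedge(v\vee(w\wedge q))$ with
$$(p_g,p_v,p_w,p_q)=(\tfrac14,0,0,\tfrac12),\qquad(\beta_g,\beta_v,\beta_w,\beta_q)=(\tfrac14,\tfrac38,\tfrac1{16},\tfrac34).$$

Consider an NE under $\tau$. Again $q$ does nothing. Suppose $g$ does nothing too. Then $\Delta_v\le\frac14$, so $v$ does nothing. Hence $\Delta_w=\frac18$, so $w$ repairs. But then $\Delta_g=\frac38>c_g$, a contradiction. So $g$ repairs. Now $\Delta_v\ge\frac12$, so $v$ repairs and $w$ does not. This costs at most $1$. It is optimal, because $\Phi>\frac12$ requires repairing $g$ and one of $v,q$.

If the team is sound and $x_w<-\frac1{16}$, there is an NE in which none of these four agents repairs. Indeed, in that state $\Delta_w=\frac18<c_w$, $\Delta_v=\frac14<c_v$ and $\Delta_g=\Delta_q=0$. This NE costs at least $n$. So if no offset exceeds $3\rho$, the expected difference in this test is at least $\frac34(n-1)V(\sigma)$. $\square$

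### 3.2 Reading the subsidy through equilibria

A probe game is drawn as follows. Pick a uniformly random probe pair and name its agents $u,v$ in a uniformly random order. Independently, draw a frequency $\lambda\in[\Lambda,2\Lambda]$, a phase $\theta\in[0,1)$ and the shock $\xi$, all uniformly. Let $\mu$ be the law of these choices. The system is
$$\phi=f\wedge\bigwedge_{j=0}^{k-1}\big(a_j\vee(b_j\wedge f_j)\big)\wedge\Big(v\vee\Big(u\wedge q\wedge\bigwedge_{l=1}^m(w_l\vee w'_l)\Big)\Big),$$
where $f,q,a_j,b_j,f_j$ are $3k+2$ of the remaining agents. The priors are
$$p_f=e^{-\theta/\lambda},\qquad p_{f_j}=e^{-2^j/\lambda},\qquad p_q=\tfrac12,$$
and $0$ for the other named components. With $\omega=1/(8\lambda)\le\rho$, the nominal costs are
$$\beta_u=\tfrac12-5\rho,\qquad\beta_v=\beta_u+\omega,\qquad\beta_q=\tfrac34,$$
and $\frac14$ for everybody else. Put $y=\beta_u+\xi$, so that $c_u=y-x_u$ and $c_v=y+\omega-x_v$.

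For $z\in\{0,\dots,2^k-1\}$ let $R(z)=e^{-(z+\theta)/\lambda}$. Each of $R(z)$, $p_f$ and $p_{f_j}$ is at least $e^{-40\rho}\ge0.96$. For any scheme $\sigma$, define the event
$$E_\sigma=\{c_u\le R(z)/2\le c_v\text{ for some }z\}.$$
We first show that this event essentially determines the loss.

**Lemma 3.3.** *There are quantities $A$ and $\Gamma$, depending only on $(\xi,\lambda)$, with $nh/12\le\Gamma\le2nh$, such that the following holds in every probe game. If $V=V(\sigma)<1$ and $\tau$ is planted, then*
$$L_G(\sigma)\ge A+\Gamma\,\mathbb I[E_\sigma]-O(nh(V+\eta)),\qquad L_G(\tau)\le A+\Gamma\,\mathbb I[E_\tau]+O(n\eta).$$

*Proof.* We list the equilibria under any scheme of violation less than $1$. By (2) all net costs are positive, so every agent who repairs in an NE has positive importance. The agents $f,f_j$ have importance at most $0.04$, and $q$ has importance at most $\frac12$. None of them repairs, and neither does any idle agent.

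If $\Phi(s)=0$ in an NE, then nobody repairs. This state is an NE, because no single repair makes $\Phi$ positive. It costs $n$.

If $\Phi(s)>0$ in an NE, then for each $j$ exactly one of $a_j,b_j$ repairs, since $b_j$ has importance $0$ when $a_j$ repairs. Put $z=\sum_j2^js_{b_j}$. By positivity of the importances again, only two types of state are possible.

- *Type I:* $v$ repairs, and $u$ and all $w_l,w'_l$ do nothing. Then $\Phi=R(z)$.
- *Type II:* $v$ does nothing, $u$ repairs, and exactly one of $w_l,w'_l$ repairs for each $l$. Then $\Phi=R(z)/2$.

In both types, every repairing agent has importance $\Phi$. In Type II, agent $v$ has importance $R(z)/2$. Every other non-repairing agent, apart from $q$, has importance at most $0.04$, which is below its net cost.

Hence every Type I state is an NE. A Type II state is an NE exactly when $c_u\le R(z)/2\le c_v$ and each repairing $w_l$ has net cost at most $R(z)/2$. As $R(z)/2\ge0.48$, the last condition holds whenever $x_{w_l}\ge-\frac1{16}$.

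Now set $S=k(h_0+\frac14+\xi)+h_0+y$ and
$$A=\max\{n,\ S+n(1-e^{-2^k/\lambda})\},\qquad A'=S+m(h+\tfrac14+\xi)+n(1-y),\qquad\Gamma=A'-A.$$
Then $\Gamma\ge mh-n\ge nh/12$ and $\Gamma\le A'\le2nh$.

The worst Type I state costs $S+\omega+n(1-R(2^k-1))$. So the worst NE that is not of Type II costs $A\pm O(n/\Lambda)$. No Type II equilibrium exists outside the event $E_\sigma$.

On $E_\sigma$, take a witness $z$, and use the backup $w'_l$ exactly when $x_{w_l}<-\frac1{16}$. By (2) at most $mV$ backups are used, and $R(z)/2\le c_v\le y+\omega+\rho V$. This NE therefore costs at least $A'-mhV-n(\omega+\rho V)$.

Under $\tau$, a Type II equilibrium has $R(z)/2\ge c_u\ge y-\eta$, so it costs at most $A'+n\eta$. Both claims follow, since $\omega\le1/\Lambda\le\eta$. $\square$

The learner could try to close the window $[c_u,c_v]$ by subsidizing the two agents of a pair differently. The random order of the pair prevents any gain from this. The random frequency makes different planted schemes fail on different games. To state both facts, let
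$$\operatorname{dist}(\sigma,\sigma')=\mu(E_\sigma\triangle E_{\sigma'}),$$
which satisfies the triangle inequality.

**Lemma 3.4.** *Let $\tau,\tau'$ be planted.*

- *(i) If $V=V(\sigma)<1$, then $\mu(E_\sigma\mid\xi,\lambda)\ge\mu(E_\tau\mid\xi,\lambda)-V-\eta$.*
- *(ii) If the offsets of $\tau$ and $\tau'$ differ by at least $1/\Lambda$ on at least half of the probe pairs, then $\operatorname{dist}(\tau,\tau')\ge\frac1{24}$.*

*Proof.* By (2), both $c_u$ and $c_v$ lie in $[\frac12-8\rho,\frac12-2\rho]$. On this interval the function $t(c)=-\lambda\ln(2c)$ satisfies $0<t(c)<2\Lambda\cdot20\rho=2^k$. The condition defining $E_\sigma$ reads $t(c_v)\le z+\theta\le t(c_u)$, and any integer $z$ satisfying it lies in $\{0,\dots,2^k-1\}$. Over the choice of $\theta$, the probability of $E_\sigma$ is therefore $\lambda\ln(c_v/c_u)$, clipped to $[0,1]$.

Define
$$\psi(x)=\lambda\ln\Big(1+\frac{\omega}{y-x}\Big),\qquad x\in[-\rho,3\rho].$$
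The inequalities $\frac a{1+a}\le\ln(1+a)\le a$ and $\lambda\omega=\frac18$ give $\frac14\le\psi\le\frac13$. Also, $\psi'(x)=1/(8(y-x)(y-x+\omega))\in(0,1)$.

(i) Fix $\xi$, $\lambda$ and a pair with offsets $x',x''$. The unclipped probabilities for its two orders sum to
$$\lambda\ln\frac{y+\omega-x''}{y-x'}+\lambda\ln\frac{y+\omega-x'}{y-x''}=\psi(x')+\psi(x'')<1.$$
Clipping two numbers to $[0,1]$ cannot decrease their sum when that sum is below $1$. So $\mu(E_\sigma\mid\xi,\lambda)\ge\psi(0)-\rho V$. Under $\tau$ the two offsets are equal and at most $\eta$, so $\mu(E_\tau\mid\xi,\lambda)\le\psi(0)+\eta$.

(ii) Fix $\xi$ and an ordered pair on which $\tau,\tau'$ have offsets $x,x'$ with $|x-x'|\ge1/\Lambda$. For each $\lambda$, the two events are arcs of phases $\theta$ modulo $1$, with lengths in $[\frac14,\frac13]$. Their right endpoints differ by $\lambda\,|\ln\frac{y-x}{y-x'}|$.

The absolute value of this logarithm is at least $2/\Lambda$. As $\lambda$ varies, the difference is thus uniform on an interval of length at least $2$. With probability at least $\frac16$ it lies in $(\frac13,\frac23)$ modulo $1$. The arcs are then disjoint and have total length at least $\frac12$. Averaging over the pairs gives $\operatorname{dist}(\tau,\tau')\ge\frac12\cdot\frac16\cdot\frac12$. $\square$

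### 3.3 Hiding a good subsidy

We now favor one planted scheme by making the probe games on which it fails slightly rarer.

*Proof of Theorem 3.1.* For planted $\tau$, let $\mu_\tau$ have density $(1-\gamma\mathbb I[E_\tau])/Z_\tau$ with respect to $\mu$, where $Z_\tau\in[1-\gamma,1]$ is the normalizing constant. We claim that there is a constant $C_1\ge1$ such that every scheme $\sigma$ satisfies
$$\mathbb E_{\mu_\tau}[L_G(\sigma)-L_G(\tau)]\ge nh\Big(\frac\gamma{24}\operatorname{dist}(\sigma,\tau)-C_1(V(\sigma)+\eta)\Big).\tag{3}$$
If $V(\sigma)=1$, this follows from $L_G(\sigma)\ge0$ and $L_G(\tau)\le2nh$. Otherwise, by Lemma 3.3 it suffices to bound $\mathbb E_{\mu_\tau}[\Gamma(a-b)]$ from below, where $a=\mathbb I[E_\sigma]$ and $b=\mathbb I[E_\tau]$. For $a,b\in\{0,1\}$ we have
$$(1-\gamma b)(a-b)=\tfrac\gamma2|a-b|+(1-\tfrac\gamma2)(a-b).$$
Multiply by $\Gamma/Z_\tau$ and integrate against $\mu$. The first term contributes at least $\gamma nh\operatorname{dist}(\sigma,\tau)/24$. Since $\Gamma$ depends only on $(\xi,\lambda)$, Lemma 3.4(i) shows that the second contributes at least $-4nh(V(\sigma)+\eta)$. This proves (3).

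Set $c_2=\min\{\frac1{144},\frac{c_1}{2C_1}\}$ and $\eta=\gamma/(2400C_1)$, and define
$$\mathcal D_\tau=\Big(1-\frac{c_2}h\Big)\mathcal F+\frac{c_2}h\,\mu_\tau.$$
By Lemma 3.2, the fence games compensate for the term $V(\sigma)$ in (3). So the excess of any scheme $\sigma$ under $\mathcal D_\tau$ is at least
$$c_2n\gamma\Big(\frac{\operatorname{dist}(\sigma,\tau)}{24}-\frac1{2400}\Big).\tag{4}$$

Let $J=\lfloor\eta\Lambda\rfloor$. Our choices below ensure $J\ge16$. Give the probe pairs offsets in $\{0,1/\Lambda,\dots,(J-1)/\Lambda\}$. In the uniform case this yields $J$ planted schemes.

In the non-uniform case, give all other agents offset $0$, and greedily select words of length $m$ over these $J$ offsets at mutual Hamming distance at least $m/2$. Each selection excludes at most $2^mJ^{m/2}$ words. We obtain at least $(\sqrt J/2)^m\ge J^{m/4}$ planted schemes.

In both cases we have at least $\max\{16,J^{r/24}\}$ schemes, at mutual distance at least $\frac1{24}$ by Lemma 3.4(ii). Our family consists of their distributions $\mathcal D_\tau$. Any $\sigma$ is at distance at least $\frac1{48}$ from all but at most one of these schemes, and then (4) exceeds $c_2n\gamma/2400$. This gives (ii).

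The density ratio of $\mu_\tau$ to $\mu_{\tau'}$ lies in $[(1-\gamma)^2,(1-\gamma)^{-2}]$, and hence within $6\gamma$ of $1$. Their $\chi^2$ divergence, and so their KL divergence, is at most $36\gamma^2$. By convexity,
$$\mathrm{KL}(\mathcal D_\tau\|\mathcal D_{\tau'})\le36c_2\gamma^2/h\le\gamma^2/H_*,$$
which is (i). Given all other random choices, the shock has density at most $2/\rho$. So each $\mathcal D_\tau$ is $(2/\rho)$-smooth.

It remains to choose $k$ and $\rho$.

- For (a), take $k=\lfloor n/20\rfloor$ and $\rho=\eta$. Then $J=\lfloor2^k/40\rfloor=2^{\Omega(n)}$.
- For (b), take the same $k$ and $\rho=10^{-3}$. Then $J=\lfloor25\eta2^k\rfloor=2^{\Omega(n)}$, because $\gamma\ge2^{-n/40}$.
- For (c), take $k=\lfloor\min\{n/20,\frac14\log_2\kappa\}\rfloor$ and $\rho=\eta$. Then $\ln J=\Omega(\min\{n,\ln\kappa\})$.

In each case $J\ge16$ when $n_0$ and $C_0$ are large enough.

In case (c) we finally add independent noise, uniform on $[0,1/\kappa]$, to every cost. The costs stay in $[0,H]$, the distributions become strongly $\kappa$-smooth, and the divergences do not increase. We must check that (ii) survives.

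In each of our games $\Phi$ takes at most $5\cdot2^k$ values, so each importance takes at most $25\cdot4^k\le25\sqrt\kappa$ values. Fix $\sigma$. By (1), the noise changes the set of NEs only if some net cost was within $1/\kappa$ of such a value. By $(2/\rho)$-smoothness this has probability $O(n/(\rho\sqrt\kappa))$. Otherwise the loss changes by at most $n/\kappa$. All losses lie in $[0,2nh]$, so the expected loss of $\sigma$ changes by
$$O\big(n^2h/(\gamma\sqrt\kappa)\big)=O\big(n\gamma/\sqrt{C_0}\big).$$
For large $C_0$, property (ii) therefore holds with a smaller constant. $\square$

## 4 Optimal rates for subsidy in repeated games

We now turn Theorem 3.1 into lower bounds and give matching upper bounds. We use two standard inequalities [Tsy09, Chapter 2]. Suppose $M$ distributions have pairwise KL divergence at most $\alpha$, and we see $N$ samples from one of them.

- *Fano.* If the distribution is chosen uniformly, any test identifies it with probability at most $(N\alpha+\ln2)/\ln M$.
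- *Bretagnolle–Huber.* The two error probabilities of any test between two of the distributions sum to at least $\frac12e^{-N\alpha}$.

### 4.1 Sample complexity for games drawn from a distribution

**Theorem 4.1.** *Let $n$ be sufficiently large, $H\ge14$, $0<\epsilon\le c_0n/2$ and $0<\delta\le\frac18$. Every $(\epsilon,\delta)$-learner for distributions over series-parallel games of depth at most four needs*
$$\Omega\Big(\frac{n^2H_*}{\epsilon^2}\Big(d+\ln\frac1\delta\Big)\Big)$$
*samples, with $d=rn$. If $\epsilon\ge2^{-n/50}$, this holds even for $2000$-smooth distributions. For strongly $\kappa$-smooth distributions with $\kappa\ge C_0(n^3H_*/\epsilon^2)^2$, it holds with $d=r\min\{n,\ln\kappa\}$.*

*Proof.* Apply Theorem 3.1 with $\gamma=\epsilon/(c_0n)$. Our hypotheses imply its conditions. By (ii), a learner using $N$ samples identifies each member of the family with probability at least $1-\delta$. Since the family has at least $16$ members, Fano's inequality gives $N\gamma^2/H_*\ge c_0d/2$. The Bretagnolle–Huber inequality gives $N\gamma^2/H_*\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. $\square$

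**Remark 1.** Losses with range $[0,B]$ and pseudo-dimension $P$ can be learned from $O(B^2(P+\ln\frac1\delta)/\epsilon^2)$ samples [LLS01]. Taking $H=14$ in Theorem 4.1 shows that the pseudo-dimension bounds $O(n)$ and $O(n^2)$ behind [BPS24, Theorems 4.2 and 4.3] are tight, already for series-parallel systems.

For the upper bound, the key observation is that the zero subsidy always has loss at most $n$. The loss of a good scheme therefore has variance $O(n^2H_*)$, although its range is of order $nH_*$. The proof is in Appendix A.

**Theorem 4.2.** *For $0<\epsilon\le n$ and $0<\delta<1$, there is an $(\epsilon,\delta)$-learner for arbitrary distributions over games that uses*
$$O\Big(\frac{n^2H_*}{\epsilon^2}\Big(d+\ln\frac1\delta\Big)\Big)$$
*samples, with $d=r(n+\ln(n^2H_*/\epsilon))$. For strongly $\kappa$-smooth distributions one can take $d=r\ln(\kappa n^2H_*/\epsilon)$.*

Within the range of Theorem 4.1, the first bound is tight when $\epsilon\ge H_*2^{-n}$, and the second is tight when $\kappa\le2^n$.

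The second bound rests on the fact that the loss cannot oscillate when only one subsidy moves. This is also why the probe games need pairs of agents. Let $H'=\min\{H,n+2\}$ in the uniform case and $H'=H$ otherwise, and put $B=n(H'+2)=O(nH_*)$. Under any $\sigma\in[0,H']^n$, an agent who repairs has $C_i\le H'+1$, so $0\le L_G(\sigma)\le B$.

**Lemma 4.3.** *Under a strongly $\kappa$-smooth distribution, all $\sigma,\sigma'\in[0,H']^n$ satisfy*
$$\mathbb E|L_G(\sigma)-L_G(\sigma')|\le4\kappa B\|\sigma-\sigma'\|_1.$$

*Proof.* It suffices to treat the case where $\sigma'$ exceeds $\sigma$ by $\zeta>0$ in a single coordinate $i$. Condition on $(\phi,p,C_{-i})$.

For $b\in\{0,1\}$ and $c\in\mathbb R$, consider the states with $s_i=b$ that satisfy (1) when agent $i$ has net cost $c$. Let $F_b(c)$ be the largest value of $\sum_{j\ne i}C_js_j+n(1-\Phi(s))$ over these states, or $-B$ if there are none. Both functions take values in $[-B,B]$. By (1), $F_0$ is nondecreasing and $F_1$ is nonincreasing.

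If $C_i>H'+1$, agent $i$ never repairs and the two losses agree. Otherwise $L_G(\sigma)=\max\{F_0(c),C_i+F_1(c)\}$ with $c=C_i-\sigma_i$, and $L_G(\sigma')$ is the same expression at $c-\zeta$. In either case,
$$|L_G(\sigma)-L_G(\sigma')|\le\sum_{b\in\{0,1\}}|F_b(c)-F_b(c-\zeta)|.$$
By monotonicity, each summand has integral at most $2B\zeta$ over $c\in\mathbb R$. The density of $c$ is at most $\kappa$, which proves the claim. $\square$

### 4.2 Regret in an online sequence of games

**Theorem 4.4.** *Let $n$ be sufficiently large and $H\ge14$. In each of the following settings, every online algorithm has regret $\Omega(n\sqrt{H_*dT})$ on some i.i.d. sequence of series-parallel games:*

- *(a) $2000$-smooth games, with $d=rn$ and $H_*d\le T\le2^{n/25}$;*
- *(b) strongly $\kappa$-smooth games, with $d=r\min\{n,\ln\kappa\}$, $T\ge H_*d$ and $\kappa\ge C(nT)^2$ for a suitable constant $C$.*

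*Proof.* Apply Theorem 3.1 with $\gamma^2=c_0H_*d/(4T)\le\frac14$. Our hypotheses imply its conditions. Choose a uniformly random member of the family and draw all games from it.

In each round $t$, Fano's inequality and property (ii) show that $\sigma_t$ has excess greater than $c_0n\gamma$ with probability at least $\frac12$. The expected loss of the best scheme in hindsight is at most $T\inf_\sigma\mathbb EL_G(\sigma)$. So the regret is at least the sum of the expected excesses, which is at least $c_0n\gamma T/2$. Some member of the family attains this average. $\square$

The matching upper bounds use exponential weights on a grid. The proof is in Appendix A.

**Theorem 4.5.** *For independent $\kappa$-smooth games, there is an online algorithm with regret*
$$O\big(n\sqrt{H_*dT}+nH_*d\big),$$
*where $d=r(n+\ln(\kappa H_*T))$. For strongly $\kappa$-smooth games one can take $d=r\ln(\kappa nH_*T)$.*

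This matches Theorem 4.4(a) throughout its range, and Theorem 4.4(b) when $\kappa\le2^n$.

**Remark 2.** Theorem 4.8 of [BPS24] states regret $\tilde O(\sqrt{nT})$ for non-uniform schemes, with the range of the loss suppressed. It assumes independent rounds and a density bound on each cost. For $H=14$ and $T=n^3$, Theorem 4.4(a) gives regret $\Omega(n\sqrt T)$ after dividing by that range. The statement therefore fails if the costs within one game may be correlated. By averaging, the adversary can even fix all systems and priors in advance.

The proof in [BPS24] bounds the probability of a discontinuity in an interval of length $\zeta$ by $O(\kappa\zeta)$. This is valid for one critical value, but a game can have exponentially many. Independent costs, as in [BDP20], may well have been intended. Under that reading, Theorem 4.5 proves the stated regret bound. It also improves the bound for uniform schemes [BPS24, Theorem 4.7] from $\tilde O(\sqrt{nT})$ to $\tilde O(\sqrt T)$, in the same normalization.

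## 5 Discussion

The exponential number of critical subsidies is a real obstacle to learning. Shallow series-parallel systems can force the central agent to learn $\Omega(n)$ bits of each of $\Omega(n)$ subsidies, even when all costs carry a common shock of constant size. Independent noise of polynomially bounded density reduces this to logarithmically many bits per subsidy.

Several questions remain. Our lower bounds assume $H\ge14$ and let the system vary between games, so a single known system could be easier. We have no matching lower bound for strongly smooth games with constant $\kappa$, and our algorithms are not computationally efficient. We also leave open the optimal rates for cost-sharing games and for the average-equilibrium loss of [BPS24].

## Appendix A. Additional proofs from Section 4

Both upper bounds use the following facts. Part (c) is from [BPS24].

**Lemma A.1.** *Every game satisfies the following.*

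- *(a) $L_G(0)\le n$.*
- *(b) Any uniform subsidy larger than $n+2$ has loss at least that of the uniform subsidy $n+1$.*
- *(c) The loss depends only on whether each parameter is below, at or above each of its critical values $C_i-\Delta_i(s)$. There are at most $K=n2^{n-1}$ critical values in total.*

*Proof.* (a) An agent who does nothing pays at most $1$. So without subsidy every agent pays at most $1$ in an NE.

(b) Let $s$ be an NE under the larger subsidy, and let $s'$ be an NE under $n+1$. An agent who repairs in $s'$ has $C_i\le n+2$, so it also repairs in $s$. If $s\ne s'$, some agent repairs only in $s$, and by (1) it has $C_i\ge n+1$. This exceeds any gain in the failure term. Hence $\mathrm{cost}(s)\ge\mathrm{cost}(s')$.

(c) This follows from (1). $\square$

By (b), we may restrict the parameters to $[0,H']^r$. All losses then lie in $[0,B]$, with $B=O(nH_*)$.

### A.1 Sample complexity

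*Proof of Theorem 4.2.* Write $\hat{\mathbb E}$ for the average over $N$ sample games, and let $\alpha=\epsilon/(20n)$. A function $F$ with values in $[0,B]$ has variance at most $B\,\mathbb EF$. Bernstein's inequality gives
$$\Pr\big[|\hat{\mathbb E}F-\mathbb EF|>\alpha(n+\mathbb EF)\big]\le2\exp\big(-N\alpha^2n/(3B)\big).\tag{5}$$

For arbitrary distributions, the learner minimizes the empirical loss over $[0,H']^r$. For the analysis, consider for each parameter the measure that assigns to an interval the expected number of its critical values in that interval. This measure has mass at most $K$. Cutting at quantiles splits $[0,H']$ into $O(KrB/\epsilon)$ single points and open intervals, with every open interval of measure at most $\epsilon/(10rB)$.

The product of these partitions has $e^{O(d)}$ cells. On each cell, $L_G$ is constant with probability at least $1-\epsilon/(10B)$. So the supremum and infimum of $L_G$ over the cell differ by at most $\epsilon/10$ in expectation.

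Apply (5) to all these suprema and infima. With $N=O(nB\epsilon^{-2}(d+\ln\frac1\delta))$ samples, with probability at least $1-\delta$, every $\sigma$ satisfies
$$|\hat{\mathbb E}L_G(\sigma)-\mathbb EL_G(\sigma)|\le\alpha(n+\mathbb EL_G(\sigma))+\epsilon/5.$$
By Lemma A.1(a), it suffices to compare the output $\hat\sigma$ with schemes $\sigma$ that have $\mathbb EL_G(\sigma)\le n$. For these,
$$(1-\alpha)\mathbb EL_G(\hat\sigma)\le(1+\alpha)\mathbb EL_G(\sigma)+2\alpha n+2\epsilon/5.$$
This first gives $\mathbb EL_G(\hat\sigma)\le2n$, and then $\mathbb EL_G(\hat\sigma)-\mathbb EL_G(\sigma)\le5\alpha n+2\epsilon/5<0.7\epsilon$.

For strongly smooth distributions, minimize instead over a grid of mesh $\epsilon/(40\kappa nB)$ that contains $0$. It has $e^{O(d)}$ points, for the second value of $d$. By Lemma 4.3, its best point has excess at most $\epsilon/10$. Applying (5) to the grid points and repeating the comparison above completes the proof. $\square$

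### A.2 Online subsidy design

*Proof of Theorem 4.5.* We use the following guarantee for exponential weights [FS97]. Suppose there are $M$ experts, the losses lie in $[0,B]$, and the best expert has total loss at most a known value $L^*$. Then the expected regret to the best expert is at most $\sqrt{2BL^*\ln M}+B\ln M$.

Our experts are the points of a grid containing $0$, so $L^*=nT$ works by Lemma A.1(a). It remains to find a grid with $\ln M=O(d)$ whose best point is, in expectation, within $O(Bd)$ of the best scheme in hindsight.

**Smooth games.** Consider any mesh $\zeta\le1/(\kappa K^2T^3)$. Every critical value has density at most $\kappa$, and the rounds are independent. With probability at least $1-1/T$, no two critical values from different rounds are within distance $\zeta$.

On this event, the closed interval between a parameter and its rounding contains critical values from at most one round. Rounding a scheme down to the grid therefore changes at most $r$ of the $T$ losses. The expected rounding error, maximized over schemes, is at most $(r+1)B$. Taking $\zeta=1/(\kappa K^2T^3)$ gives $\ln M=O(r(n+\ln(\kappa H_*T)))$.

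**Strongly smooth games.** Let $Z=\lceil4\kappa nTH'\rceil$, $\zeta_0=Z^{-2}$ and $\zeta_{j+1}=\zeta_j^2$. Let $\mathcal G_j$ be the grid of multiples of $\zeta_j$ in $[0,H']^r$, and let $\pi_j$ round down to it. These grids are nested. The algorithm uses $\mathcal G_0$, for which $\ln M=O(r\ln Z)=O(d)$.

For $\sigma\in\mathcal G_{j+1}$, put
$$Y_\sigma=\frac1B\sum_t|L_{G_t}(\sigma)-L_{G_t}(\pi_j\sigma)|.$$
This is a sum of independent variables in $[0,1]$. By Lemma 4.3, its mean is at most $4\kappa nT\zeta_j\le\zeta_j^{1/2}$. With $\nu=\frac12\ln(1/\zeta_j)\ge1$, we get
$$\mathbb Ee^{\nu Y_\sigma}\le\exp(e^\nu\,\mathbb EY_\sigma)\le e.$$
Since $|\mathcal G_{j+1}|\le\zeta_j^{-3r}$, Jensen's inequality gives
$$\mathbb E\max_{\sigma\in\mathcal G_{j+1}}Y_\sigma\le\frac{1+\ln|\mathcal G_{j+1}|}{\nu}\le6r+1.$$

As $\kappa K^2T^3\le Z^{n+3}$, some $j=O(\ln n)$ has $\zeta_j\le1/(\kappa K^2T^3)$. By the smooth case, rounding the best scheme to this grid costs at most $(r+1)B$ in expectation. Each further rounding to the next coarser grid costs at most $(6r+1)B$. The total is $O(rB\ln n)=O(Bd)$. $\square$
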